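\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\opL}{\mathsf{L}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{P\'olya's Theorem with Squares of Prescribed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a form of degree $d$ in $n$ variables that is nonnegative on the
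simplex. A P\'olya certificate multiplies $P$ by $(z_1+\cdots+z_n)^{N-d}$
and inspects the coefficients. In the worst case it needs a positivity
margin of order $1/N$. We allow monomial multiples of squares of forms of
degree at most $m$ to be subtracted first, and prove that a relative margin
$C(n,d)(Nm)^{-2}$ then suffices for all $1\leq m\leq N/2$. This order is
optimal, uniformly in both parameters, when $n\geq6$ and $d\geq2$.
In particular, squares of linear forms already give order $N^{-2}$, and for
$n\geq6$, $d\geq2$ no fixed bound on the number of terms in a square gives
a better worst-case order. Unrestricted squares give order $N^{-4}$.
For fixed dimension and degree, this improves the $N^{-2}$ bounds of Slot
on the simplex and of Fang and Fawzi for scalar forms on the sphere.
The upper bound lifts the simplex to the complex sphere and combines a
refined Fefferman--Phong decomposition with an exact variance identity.
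The lower bound applies a sparse interpolation inequality to the Horn form.
\end{abstract}

\section{Setup}

\subsection{Convention}

Fix $n\geq2$ and $d\geq1$. Put
\[
 H(z)=z_1+\cdots+z_n,\qquad
 \Delta=\{z\in\R_{\geq0}^n:H(z)=1\},\qquad
 \|P\|=\max_\Delta|P|.
\]
For integers $0\leq m\leq N/2$, let $\K_{N,m}$ be the cone of finite sums
\begin{equation}\label{eq:cone}
 \sum_j z^{\beta_j}g_j(z)^2,\qquad
 \deg g_j\leq m,\qquad |\beta_j|+2\deg g_j=N,
\end{equation}
where $\beta_j\in\N^n$ and the $g_j$ are real forms. Constant $g_j$ are
allowed, so every form of degree $N$ with nonnegative coefficients lies in
$\K_{N,m}$. Membership is a semidefinite program with blocks of order at
most $\binom{m+n-1}{n-1}$, whatever the value of $N$.

A form $P$ of degree $d$ is \emph{certified with margin} $\eps$ if
$H^{N-d}(P+\eps H^d)\in\K_{N,m}$. Such an identity proves $P\geq-\eps$ on
$\Delta$. The letters $C$ and $c$ denote positive constants that depend at
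most on $n$ and $d$ and may change between occurrences. The same holds for
constants in $O(\cdot)$.

\subsection{Related work}

Xu and Yu~\cite{xuyu} prove the eleven-variable Vasc inequality by a finite
certificate, following the nine-variable case of Guo, Qiu, Cao and
Feng~\cite{guo}. At a difficult leaf they multiply by a power of $H$,
subtract midpoint circuits, and test the remaining coefficients. Up to a
nonnegative monomial, a midpoint circuit is a monomial times the square of
a binomial. Their test raises the question studied here: how much
multiplier degree can be saved by subtracting small squares?

For $m=0$, Powers and Reznick~\cite{pr} show that a margin $O(\|P\|/N)$
suffices. For quadratic $P$, the case $m=1$ is the copositivity hierarchy
of Pe\~na, Vera and Zuluaga~\cite{pvz}, and $m=\lfloor N/2\rfloor$ is that
of Parrilo~\cite{parrilo}. Ahmadi and Majumdar~\cite{am} use binomial
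squares. Mai, Magron, Lasserre and Toh~\cite{mmlt} use squares with any
prescribed number of terms, called the factor width. Their convergence
bound is inherited from the coefficient test and does not improve with the
width.

For unrestricted squares, Fang and Fawzi~\cite{ff} improved Reznick's
order $N^{-1}$ on the sphere~\cite{reznick} to $N^{-2}$, and
Slot~\cite{slot} obtained order $N^{-2}$ on the simplex. The history of
these rates is tabulated in~\cite{survey}. Zhao and Gan~\cite{zg} recently
proved that the optimal order for trigonometric sums of squares on the full
torus is $N^{-4}$, with a lower bound derived from a nonnegative quartic
that is not a sum of squares. Our endpoint $m=\lfloor N/2\rfloor$ is the
counterpart of their theorem, and our lower bound uses the same kind of
obstruction. The main new point is that the degree of the squares is
separated from the degree of the certificate.

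Several tools are taken from earlier work. Hermitian analogues of
P\'olya's theorem are due to Quillen~\cite{quillen} and to Catlin and
D'Angelo~\cite{cd}. Inverting a positive kernel on polynomials of low
degree is the method of~\cite{reznick,ff}. We use the decomposition of
Fefferman and Phong~\cite{fp} in the refined form of Lerner and
Morimoto~\cite{lm}. Laurent and Vargas~\cite{lv} showed that the Horn form
with an unused sixth variable lies in no level of Parrilo's hierarchy.
Theorem~\ref{thm:lower} makes their example quantitative.

\subsection{Statement}

\begin{theorem}\label{thm:main}
There is $C=C(n,d)$ such that, for every form $P$ of degree $d$ that is
nonnegative on $\Delta$ and all integers $N\geq d$ and $1\leq m\leq N/2$,
\begin{equation}\label{eq:main}
 H^{N-d}\Bigl(P+\frac{C\|P\|}{(Nm)^2}\,H^d\Bigr)\in\K_{N,m}.
\end{equation}
\end{theorem}

The matching example is the Horn form
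\[
 h(z)=(z_1+\cdots+z_5)^2-4(z_1z_2+z_2z_3+z_3z_4+z_4z_5+z_5z_1).
\]
It is nonnegative on the orthant, but the quartic $h(t_1^2,\ldots,t_5^2)$
is not a sum of squares; see~\cite[Section~4]{mediated} for a proof.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$n\geq6$, $N\geq2$ and $s\geq1$, and suppose that
\begin{equation}\label{eq:horncert}
 H^{N-2}(h+\eps H^2)=\sum_j z^{\beta_j}g_j^2,
\end{equation}
where each $g_j$ is a real form in which $z_6$ occurs with at most $s$
distinct exponents, counting the exponent zero. Then $\eps\geq c(Ns)^{-2}$.
\end{theorem}

A form of degree at most $m$ satisfies the hypothesis with $s=m+1$.
Taking $P=H^{d-2}h$ shows that the order in~\eqref{eq:main} is optimal for
all $n\geq6$ and $d\geq2$. A form with at most $s$ terms also satisfies the
hypothesis, whatever its degree. Since a linear form has at most $n$ terms,
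we obtain Table~\ref{tab:rates}.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lc@{}}
\toprule
Forms that may be squared & Worst-case relative margin\\
\midrule
Linear forms & $\Theta(N^{-2})$\\
Forms with at most $s$ terms, $s\geq n$ fixed & $\Theta(N^{-2})$\\
Forms of degree at most $m$, $1\leq m\leq N/2$ & $\Theta((Nm)^{-2})$\\
All forms & $\Theta(N^{-4})$\\
\bottomrule
\end{tabular}
\caption{Certificates of degree $N$, for fixed $n\geq6$ and $d\geq2$.
The lower constant in the second row depends on $s$.}\label{tab:rates}
\end{table}

For strictly positive forms, the margin bound becomes a degree bound for
an exact integer test.

\begin{corollary}\label{cor:degree}
Let $P$ be a form of degree $d$ that is positive on $\Delta$, and put
$\kappa=\max_\Delta P/\min_\Delta P$. If $N\geq d$, $1\leq m\leq N/2$ and
$Nm\geq C\sqrt\kappa$, then $H^{N-d}P\in\K_{N,m}$. If $P$ also has integer
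coefficients, there are a positive integer $q$ and a sum~\eqref{eq:cone}
with integer forms $g_j$ such that
$qH^{N-d}P-\sum_jz^{\beta_j}g_j^2$ has nonnegative coefficients.
\end{corollary}

The proof has two further consequences.

\begin{corollary}\label{cor:sphere}
Let $p$ be a real form of degree $2d$ with $0\leq p\leq1$ on the unit sphere
of $\R^n$. For $N\geq\max(d,2)$, the form
$|t|^{2N-2d}\bigl(p(t)+CN^{-4}|t|^{2d}\bigr)$ is a sum of squares. The order
$N^{-4}$ is optimal when $n\geq6$ and $d\geq2$.
\end{corollary}

\begin{corollary}\label{cor:finetti}
Let $N\geq d$ and $1\leq m\leq N/2$. Let $\varrho$ be a density matrix
supported on the symmetric subspace of $(\C^n)^{\otimes N}$ whose partial
transpose on $m$ factors is positive semidefinite. Then its marginal on $d$
factors is within trace distance $C(Nm)^{-2}$ of the convex hull of the
states $(xx^*)^{\otimes d}$, $|x|=1$.
\end{corollary}

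Navascu\'es, Owari and Plenio~\cite{nop} obtain order $N^{-2}$ by
transposing half of the factors. Their theorem allows an auxiliary system,
which Corollary~\ref{cor:finetti} does not. In the fully symmetric setting,
one transposed factor already gives that order.

\subsection{Proof strategy}

Section~\ref{sec:reduction} substitutes $z_i=|x_i|^2$. This removes the
boundary of the simplex and replaces $\K_{N,m}$ by a unitarily invariant
cone of Hermitian squares. Section~\ref{sec:approx} approximates the lifted
form, within $O(r^{-4})$, by squares of polynomials of degree $O(r)$ with
bounded second derivatives. We take $r$ of order $\sqrt{Nm}$, which can be
far larger than $m$.

Section~\ref{sec:kernel} replaces each of these squares by an average of
squared tangent approximations. The mean of the approximations can be made
exact, so the defect is a variance, of order $(Nm)^{-2}$.
Section~\ref{sec:sparse} proves the interpolation inequality for the lower
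bound, and Section~\ref{sec:assembly} completes the proofs.

\section{Reductions}\label{sec:reduction}

\subsection{Hermitian squares}

Let $S$ be the unit sphere of $\C^n$ with its uniform probability measure.
For functions on $S$, write $\|\cdot\|$ for the supremum norm. Let $V_{a,b}$
be the space of complex polynomials that are homogeneous of degree $a$ in
$x$ and of degree $b$ in $\bar x$. Define
\[
 \Sigma_{a,b}=\Bigl\{\sum_j|F_j|^2:F_j\in V_{a,b}\Bigr\},
\]
regarded as a cone of functions on $S$. Its members are the positive
semidefinite Hermitian forms in the monomials of $V_{a,b}$. In particular,
it contains every positive average of a continuous family $|F_y|^2$ with
$F_y\in V_{a,b}$.

Let $\Pol_r$ be the space of real-valued restrictions to $S$ of elements of
$V_{r,r}$. Let $E$ be the real Euclidean space of Hermitian $n\times n$
matrices, with inner product $\tr(XY)$. Since $\tr(xx^*)=1$ on $S$, the
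space $\Pol_r$ consists of the functions $p(xx^*)$ with $p$ a real
polynomial of degree at most $r$ on $E$. Each $xx^*$ has norm one in $E$.

\begin{lemma}\label{lem:cone}
The cone $\Sigma_{a,b}$ contains the nonnegative constants and increases
with $a$ and $b$. For fixed $a,b$ there is $B=B(n,a,b)$ such that
$f+B\|f\|\in\Sigma_{a,b}$ for every $f\in\Pol_{a+b}$.
\end{lemma}
\begin{proof}
On $S$ we have $|F|^2=\sum_i|x_iF|^2=\sum_i|\bar x_iF|^2$, which proves the
first assertion. Every monomial of $V_{a+b,a+b}$ is $F\bar G$ for monomials
$F,G\in V_{a,b}$. Hence $f$ is a Hermitian form in these monomials, with a
matrix that can be chosen linearly in $f$. The expansion of
$1=|x|^{2a}|x|^{2b}$ has a positive definite diagonal matrix, and a
sufficiently large multiple of it dominates the matrices of all $f$ with
$\|f\|\leq1$.
\end{proof}

\subsection{Returning to the simplex}

\begin{lemma}\label{lem:torus}
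Let $Q$ be a real form of degree $N$, and let $0\leq m\leq N/2$. If
$Q(|x_1|^2,\ldots,|x_n|^2)\in\Sigma_{N-m,m}$, then $Q\in\K_{N,m}$.
\end{lemma}
\begin{proof}
Put $z_i=|x_i|^2$. Group the monomials $x^\mu\bar x^\nu$ of
$F\in V_{N-m,m}$ according to $\gamma=\mu-\nu$. If $\gamma_+$ and $\gamma_-$
are the positive and negative parts of $\gamma$, then
\[
 F=\sum_\gamma x^{\gamma_+}\bar x^{\gamma_-}G_\gamma(z),
\]
where $G_\gamma$ is a complex form of degree $m-|\gamma_-|$. Averaging
$|F|^2$ over independent phase rotations of the coordinates gives
\[
 \sum_\gamma z^{\gamma_++\gamma_-}
 \bigl((\operatorname{Re}G_\gamma)^2+(\operatorname{Im}G_\gamma)^2\bigr).
\]
Each term has degree $|\gamma_+|-|\gamma_-|+2m=N$. The averaging fixes
$Q(z)$, so $Q$ agrees on $\Delta$ with a member of $\K_{N,m}$. By
homogeneity the two forms are equal.
\end{proof}

The upper bounds will therefore follow from one statement on $S$.

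\begin{theorem}\label{thm:hermitian}
Let $f\in\Pol_d$ be nonnegative. If $a\geq b\geq1$ and $a+b\geq d$, then
\[
 f+C\|f\|(ab)^{-2}\in\Sigma_{a,b}.
\]
\end{theorem}

\section{Construction and limits of the certificates}

\subsection{Approximation by polynomial squares}\label{sec:approx}

For $f\in\Pol_r$ and orthonormal $x,v\in\C^n$, the function
$\phi(t)=f(x\cos t+v\sin t)$ is a trigonometric polynomial of degree at
most $2r$. Let $[f]$ be the supremum of $|\phi''(t)|$ over all $x,v,t$.
This is a seminorm, and Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
 [f]\leq4r^2\|f\|\qquad(f\in\Pol_r).
\end{equation}

We use the following form of the decomposition theorem
in~\cite[Section~3]{lm}. Derivatives are understood in the sense of
distributions.

\begin{proposition}[Lerner--Morimoto]\label{prop:lm}
For every $D$ there are $J$ and $C_D$ with the following property. Every
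nonnegative $\Phi\in C^{3,1}(\R^D)$ with bounded fourth derivatives is a sum
$\Phi=\sum_{j=1}^Jw_j^2$ of squares of real $C^{1,1}$ functions such that
\[
 \|\nabla^2w_j\|_\infty^2+\|\nabla^2(w_j\nabla^2w_j)\|_\infty
 +\|\nabla^4(w_j^2)\|_\infty\leq C_D\|\nabla^4\Phi\|_\infty.
\]
\end{proposition}

The first term on the left is the classical bound of~\cite{fp}. It allows
$w_j$ to be approximated to second order. The other two terms allow $w_j^2$
to be approximated to fourth order by a square.

\begin{lemma}[Approximate decomposition]\label{lem:approx}
Let $f\in\Pol_d$ satisfy $0\leq f\leq1$. For every integer $r\geq1$ there
are $p_1,\ldots,p_J\in\Pol_{6r}$, with $J$ depending only on $n$, such that
\[
 [p_j]\leq C,\qquad \Bigl\|f-\sum_jp_j^2\Bigr\|\leq Cr^{-4}.
\]
\end{lemma}
\begin{proof}
Regard $f$ as an element of $V_{d,d}$. It is nonnegative on $\C^n$. Fix a
smooth compactly supported $\chi\geq0$ on $E$ that equals one on the unit
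ball, and set
\[
 \Phi(X)=\chi(X)\,\frac{\int_Sf(Xv)\,dv}{\int_S|v_1|^{2d}\,dv}.
\]
Then $\Phi\geq0$, and $\Phi(xx^*)=f(x)$ for $x\in S$ because
$f(xx^*v)=|x^*v|^{2d}f(x)$. Equivalence of norms on $\Pol_d$ gives
$\|\Phi\|_{C^4}\leq C$.

Apply Proposition~\ref{prop:lm} and fix one summand $w=w_j$. Both $w$ and
$\nabla^2w$ are bounded by $C$, hence so is $\nabla w$. Moreover,
\[
 \Gamma=\nabla w\otimes\nabla w=\tfrac12\nabla^2(w^2)-w\nabla^2w
\]
has second derivatives bounded by $C$.

For $X,Y\in E$, the function $\psi(t)=\nabla w(X+tY)\cdot Y$ has Lipschitz
constant $O(|Y|^2)$. Its variance on $[0,1]$ is thus $O(|Y|^4)$, and
\[
 \bigl(w(X+Y)-w(X)\bigr)^2=\Bigl(\int_0^1\psi\Bigr)^2
 =\int_0^1\Gamma(X+tY)(Y,Y)\,dt+O(|Y|^4).
\]
Insert this into
\[
 2w(X)\bigl(w(X+Y)-w(X)\bigr)
 =w(X+Y)^2-w(X)^2-\bigl(w(X+Y)-w(X)\bigr)^2,
\]
and expand $\Gamma$ to first order and $w^2$ to third order at $X$. We obtain,
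uniformly in $X$ and $Y$,
\begin{equation}\label{eq:cubic}
 w(X)\bigl(w(X+Y)-w(X)\bigr)=\pi_X(Y)+O(|Y|^4),
\end{equation}
where $\pi_X$ is a polynomial of degree at most three with $\pi_X(0)=0$.

Choose a real even Schwartz function $\varphi$ on $E$ whose Fourier
transform is supported in the unit ball and equals one near the origin.
It has integral one, and all its other moments vanish. Put
\[
 g(X)=\int_E\varphi(Y)\,w(X+Y/r)\,dY.
\]
Then $\|g\|_{C^2}\leq C$, and a first-order expansion of $w$ gives
$|g-w|\leq Cr^{-2}$. Equation~\eqref{eq:cubic} gives
$|w(g-w)|\leq Cr^{-4}$. Therefore
\[
 |g^2-w^2|\leq2|w(g-w)|+|g-w|^2\leq Cr^{-4}.
\]

The spectrum of $g$ lies in the ball of radius $r$. By Bernstein's
inequality for band-limited functions, every derivative of order $i$ along
unit vectors is bounded by $r^i\|g\|_\infty$. Let $p$ be the Taylor
polynomial of $g$ of degree $6r$ at the origin. On the unit ball, $g-p$ and
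its first two derivatives are bounded by
\[
 \frac{Cr^{6r+1}}{(6r-1)!}\leq Cr^2(e/6)^{6r}\leq Cr^{-4}.
\]
On that ball, $p$ thus has bounded $C^2$ norm and $|p^2-w^2|\leq Cr^{-4}$.
Set $p_j(x)=p(xx^*)$. The chain rule gives $[p_j]\leq C$, and summing over
$j$ proves the lemma.
\end{proof}

\subsection{Reducing the degree of the squares}\label{sec:kernel}

Throughout this subsection, $a\geq b\geq1$, $a\geq2$, and $\tau=(ab)^{-1}$.

Fix $x\in S$. After a change of phase, a point $y\in S$ has the form
\begin{equation}\label{eq:polar}
 y=x\cos\theta+v\sin\theta,\qquad 0\leq\theta\leq\pi/2,
\end{equation}
where $v$ is a unit vector in the complex orthogonal complement of $x$.
Write $u=\sin^2\theta=1-|y^*x|^2$. For uniform $y$, the vector $v$ is uniform
and independent of $\theta$, and $u$ has density $(n-1)u^{n-2}$ on $[0,1]$.

\subsubsection{A concentrated kernel}

\begin{lemma}\label{lem:kernel}
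There is a kernel $K(x,y)$, which is a polynomial in $u$, such that
$K(\cdot,y)\in\Sigma_{a-1,b-1}$ for each $y\in S$ and
\begin{equation}\label{eq:moments}
 \int_SK\,dy=1,\qquad \int_SKu\,dy\leq C\tau,\qquad
 \int_SKu^2\,dy\leq C\tau^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $k=\lfloor a/2\rfloor$ and $j=\lceil b/(2n)\rceil$, so that
$kj\geq ab/(6n)$. With $T_j$ the Chebyshev polynomial, let
\[
 \Psi(\xi)=\frac{1-T_j(1-2\xi)}{2j^2\xi}.
\]
This polynomial has degree $j-1$, and
$\Psi(\sin^2t)=(\sin jt/(j\sin t))^2$. For $\xi\geq1$ we have
$|T_j(1-2\xi)|\leq(4\xi)^j\leq e^{2j\xi}$. These two facts give
\begin{equation}\label{eq:fejer}
 |\Psi(\xi)|\leq e^{2j\xi}\min\{1,(j^2\xi)^{-1}\}\quad(\xi>0),
 \qquad \Psi(\xi)\geq4/\pi^2\quad(0\leq\xi\leq j^{-2}).
\end{equation}
Define
\[
 W(u)=(1-u)^k\,\Psi\Bigl(\frac{ku}{4nj}\Bigr)^{2n}
 =\Bigl|(y^*x)^k\,\Psi\Bigl(\frac{ku}{4nj}\Bigr)^{n}\Bigr|^2.
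\]
As a function of $x\in S$, the expression inside the modulus belongs to
$V_{k+n(j-1),\,n(j-1)}$. We have $n(j-1)\leq(b-1)/2$, so the integer
$k+n(j-1)$ is less than $a$. Hence $W\in\Sigma_{a-1,b-1}$.

Since $(1-u)^k\leq e^{-ku}$, the bounds~\eqref{eq:fejer} show that
\[
 W(u)\leq\min\Bigl\{1,\frac{4n}{kju}\Bigr\}^{2n}\quad(0<u\leq1),
 \qquad W(u)\geq c\quad\Bigl(0\leq u\leq\frac1{2kj}\Bigr).
\]
As $2n>n+1$, it follows that
\[
 \int_0^1W(u)u^{n}\,du\leq C(kj)^{-n-1},\qquad
 \int_0^1W(u)u^{n-2}\,du\geq c(kj)^{-n+1}.
\]
Let $K$ be $W$ divided by its integral over $y$. This proves the first and
third statements in~\eqref{eq:moments}. The second follows from the
Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Two averaging operators}

Let $f\in\Pol_r$, say $f(x)=p(xx^*)$ with $\deg p\leq r$. Writing $X=xx^*$
and $Y=yy^*$, define the tangent approximation of $f$ at $y$ by
\begin{equation}\label{eq:tangent}
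 \ell_f(x,y)=p(Y)+\nabla p(Y)\cdot\bigl(XY+YX-2\tr(XY)Y\bigr).
\end{equation}
It has degree at most one in $X$ and at most $r+1$ in $Y$.

In the coordinates~\eqref{eq:polar}, the matrix in parentheses equals
$-\sin\theta\cos\theta\,\partial_\theta Y$. With
$\phi(t)=f(x\cos t+v\sin t)$, this gives
\begin{equation}\label{eq:geodesic}
 \ell_f(x,y)=\phi(\theta)-\sin\theta\cos\theta\,\phi'(\theta).
\end{equation}
In particular, $\ell_f$ does not depend on the choice of $p$.
Periodicity gives $|\phi'|\leq\pi[f]$, and Taylor's formula at $\theta$
yields
\begin{equation}\label{eq:taylor}
 |\ell_f(x,y)-f(x)|
 \leq\tfrac12[f]\theta^2+\pi[f](\theta-\sin\theta\cos\theta)
 \leq C[f]\,u.
\end{equation}
Define the linear operators
\[
 \opT f(x)=\int_SK(x,y)f(y)\,dy,\qquad
 \opL f(x)=\int_SK(x,y)\ell_f(x,y)\,dy.
\]

\begin{lemma}\label{lem:operators}
The operators $\opT$ and $\opL$ map each $\Pol_r$ into itself, and
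\begin{equation}\label{eq:close}
 \|\opT f-f\|\leq C\tau[f],\qquad \|\opL f-f\|\leq C\tau[f].
\end{equation}
There is $c_0=c_0(n)\in(0,1]$ such that, if $r^2\tau\leq c_0$, both operators
are invertible on $\Pol_r$ with inverses of norm at most two.
\end{lemma}
\begin{proof}
Let $\opA_\theta f(x)$ be the mean of $f(x\cos\theta+v\sin\theta)$ over $v$.
Expand $f\in V_{r,r}$. By phase invariance, a term has zero mean unless it
contains the same number $i$ of factors from $v$ and from $\bar v$. The mean
of such a product is a constant times the corresponding moment of a complex
Gaussian vector with covariance $I-xx^*$. By Wick's formula it is a
polynomial of degree at most $i$ in $xx^*$. The other factors have bidegree
$(r-i,r-i)$. Thus
\[
 \opA_\theta f=\sum_{i=0}^r(\cos\theta)^{2r-2i}(\sin\theta)^{2i}f_i,
 \qquad f_i\in\Pol_r.
\]
Now $\opT f$ is an average of $\opA_\theta f$ over $\theta$, with a law that
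does not depend on $x$. By~\eqref{eq:geodesic}, $\opL f$ is the same average
of $\opA_\theta f-\sin\theta\cos\theta\,\partial_\theta\opA_\theta f$. Both
therefore lie in $\Pol_r$.

The symmetry $v\mapsto-v$ gives
$|\opA_\theta f-f|\leq[f]\theta^2/2\leq C[f]u$. Together
with~\eqref{eq:taylor} and~\eqref{eq:moments}, this proves~\eqref{eq:close}.
By~\eqref{eq:bernstein}, both operators are within $Cr^2\tau$ of the identity
on $\Pol_r$. Choose $c_0$ so that this is at most $1/2$.
\end{proof}

\subsubsection{Remainders and single squares}

\begin{lemma}[Absorbing a remainder]\label{lem:absorb}
If $R\in\Pol_r$ and $r^2\tau\leq c_0$, then $R+2\|R\|\in\Sigma_{a,b}$.
\end{lemma}
\begin{proof}
The function $\opT^{-1}R+2\|R\|$ is nonnegative by Lemma~\ref{lem:operators}.
Its image under $\opT$ is $R+2\|R\|$. This image is an integral of the
functions $K(\cdot,y)\in\Sigma_{a,b}$ with nonnegative weights.
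\end{proof}

\begin{proposition}[Replacing a square]\label{prop:square}
If $p\in\Pol_r$ and $(2r+4)^2\tau\leq c_0$, then
\[
 p^2+C[p]^2\tau^2\in\Sigma_{a,b}.
\]
\end{proposition}
\begin{proof}
Put $q=\opL^{-1}p\in\Pol_r$. Since $q-p=\opL^{-1}(p-\opL p)$, we have
$\|q-p\|\leq C\tau[p]$. By~\eqref{eq:bernstein},
\[
 [q]\leq[p]+4r^2\|q-p\|\leq C[p].
\]
Consider
\[
 Q(x)=\int_SK(x,y)\,\ell_q(x,y)^2\,dy.
\]
Because $K(\cdot,y)\in\Sigma_{a-1,b-1}$ and $\ell_q(\cdot,y)\in\Pol_1$, we
have $Q\in\Sigma_{a,b}$. By~\eqref{eq:tangent}, we can write
$\ell_q(x,y)^2=\sum_iA_i(x)B_i(y)$ with $A_i\in\Pol_2$ and
$B_i\in\Pol_{2r+2}$. Hence $Q=\sum_iA_i\,\opT B_i\in\Pol_{2r+4}$.

For fixed $x$, the mean of $\ell_q(x,y)$ under the probability measure
$K(x,y)\,dy$ is exactly $p(x)$. The difference $D=Q-p^2$ is its variance.
A variance is at most the mean square deviation from any constant, so
\eqref{eq:taylor} and~\eqref{eq:moments} give
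\[
 0\leq D(x)\leq\int_SK(x,y)\bigl(\ell_q(x,y)-q(x)\bigr)^2dy
 \leq C[p]^2\tau^2.
\]
Finally,
\[
 p^2+2\|D\|=Q+(2\|D\|-D),
\]
and Lemma~\ref{lem:absorb} applies to $-D\in\Pol_{2r+4}$.
\end{proof}

\subsection{Coefficients of sparse polynomials}\label{sec:sparse}

The lower bound requires an estimate whose nodes and weights do not depend
on which exponents occur. The first step of its proof is a standard
comparison argument for Descartes systems; see~\cite[Chapter~3]{be}.

\begin{lemma}\label{lem:sparse}
Let $s\geq1$, $M=s+1$, and $U=\{2,3\}\cup\{1^2,2^2,\ldots,M^2\}$. If a real
polynomial $p(\xi)=\sum_ip_i\xi^i$ has at most $s$ nonzero terms, then
\[
 |p_i|\leq C\sum_{v\in U}v^{-2}e^{-v/(2M)}|p(v)|\qquad(i=0,1,2),
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
List the nodes as $v_0<\cdots<v_{s+2}$. Choose integer exponents
$e=(e_0<\cdots<e_{s+2})$ that begin with $0,1,2$ and include all exponents of
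$p$. By Descartes' rule of signs, a nonzero combination of the $\xi^{e_i}$
has at most $s+2$ positive zeros, counted with multiplicity. There is
therefore a unique combination $\Lambda_l^e$ that equals one at $v_l$ and
zero at the other nodes, and
\begin{equation}\label{eq:lagrange}
 p=\sum_lp(v_l)\Lambda_l^e.
\end{equation}
The $s+2$ prescribed zeros of $\Lambda_l^e$ are simple and are its only
positive zeros. Its coefficients are nonzero and alternate in sign. Since
$l$ zeros precede $v_l$, the coefficient of $\xi^{e_i}$ has sign $(-1)^{l+i}$.

Suppose $e\neq(0,1,\ldots,s+2)$. Let $j\geq3$ be the first index with
$e_j>j$, and form $e'$ by replacing $e_j$ with $j$. The difference
$\Lambda_l^{e'}-\Lambda_l^e$ is a nonzero combination of $s+4$ monomials that
vanishes at all $s+3$ nodes. Its coefficients therefore alternate. Its
coefficient of $\xi^j$ comes from $\Lambda_l^{e'}$ alone and has sign
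$(-1)^{l+j}$. For $i\leq2$, its coefficient of $\xi^i$ thus has sign
$(-1)^{l+i}$. Passing from $e$ to $e'$ consequently increases the absolute
values of the first three coefficients. By iteration, it suffices to bound
the coefficients of the ordinary Lagrange polynomials.

The ordinary Lagrange polynomial at $v\in U$ is
\[
 \lambda_v\prod_{v'\neq v}\Bigl(1-\frac{\xi}{v'}\Bigr),\qquad
 \lambda_v=\prod_{v'\neq v}\Bigl(1-\frac v{v'}\Bigr)^{-1}.
\]
As $\sum_{v\in U}1/v<3$, all its coefficients are at most $C|\lambda_v|$ in
absolute value. For $v=2,3$, the number $\lambda_v$ is bounded independently
of $M$, because $\prod_{i\geq1}(1-v/i^2)$ converges to a nonzero limit. For
$v=l^2$, direct multiplication gives
\[
 |\lambda_v|=\frac{12}{|(v-2)(v-3)|}\cdot\frac{(M!)^2}{(M-l)!\,(M+l)!},
\]
and the last factor equals
\[
 \prod_{i=1}^l\Bigl(1-\frac l{M+i}\Bigr)\leq e^{-l^2/(2M)}.
\]
Thus $|\lambda_v|\leq Cv^{-2}e^{-v/(2M)}$ at every node. Comparing
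coefficients in~\eqref{eq:lagrange} finishes the proof.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:hermitian}]
We may assume $\|f\|=1$. Put $\tau=(ab)^{-1}$ and
$r=\lfloor\sqrt{c_0ab}/16\rfloor$. Only finitely many pairs $(a,b)$ have
$r<d$, and Lemma~\ref{lem:cone} covers them after $C$ is enlarged.

Suppose $r\geq d$. Then $a\geq2$, $(12r+4)^2\tau\leq c_0$ and
$r^{-4}\leq C\tau^2$. Lemma~\ref{lem:approx} gives
\[
 f=\sum_{j=1}^Jp_j^2+R,\qquad p_j\in\Pol_{6r},\quad[p_j]\leq C,\qquad
 R\in\Pol_{12r},\quad\|R\|\leq C\tau^2.
\]
Each $p_j^2+C\tau^2$ lies in $\Sigma_{a,b}$ by Proposition~\ref{prop:square},
and so does $R+C\tau^2$ by Lemma~\ref{lem:absorb}. Adding these $J+1$
functions proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $f(x)=P(|x_1|^2,\ldots,|x_n|^2)$ is a nonnegative element of
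$\Pol_d$ with $\|f\|=\|P\|$. Apply Theorem~\ref{thm:hermitian} with $a=N-m$
and $b=m$, noting that $ab\geq Nm/2$. Since $H=1$ on the image of $S$,
Lemma~\ref{lem:torus} gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Setting $z_7,\ldots,z_n$ to zero reduces the claim to $n=6$, so all
constants below are absolute. Put $M=s+1$, $\sigma=(NM)^{-1}$ and
$\eta=\eps/\sigma^2$. Evaluation at the sixth vertex of $\Delta$ shows that
$\eta\geq0$. We must bound $\eta$ away from zero and may assume $\eta\leq1$.

Write $\tilde h(t)=h(t_1^2,\ldots,t_5^2)$. Substitute
$z=(\sigma t_1^2,\ldots,\sigma t_5^2,1)$ in~\eqref{eq:horncert} and divide by
$\sigma^2$. Each summand becomes the square of a real polynomial $G_j(t)$,
and the vector $G=(G_j)_j$ satisfies
\begin{equation}\label{eq:rescaled}
 |G(t)|^2=(1+\sigma|t|^2)^{N-2}\,\tilde h(t)+\eta\,(1+\sigma|t|^2)^N.
\end{equation}

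Fix a unit vector $\omega\in\R^5$. Since $g_j$ is homogeneous, its monomials
have at most $s$ distinct total degrees in $z_1,\ldots,z_5$. Hence
$G_j(\rho\omega)$ equals $p_j(\rho^2)$ or $\rho\,p_j(\rho^2)$, where $p_j$
has at most $s$ terms. For $v\geq1$, equation~\eqref{eq:rescaled} gives
\[
 \Bigl(\sum_jp_j(v)^2\Bigr)^{1/2}\leq|G(\sqrt v\,\omega)|
 \leq Cv\,e^{v/(2M)}.
\]
By Lemma~\ref{lem:sparse} and Minkowski's inequality, each of the first
three coefficient vectors of $(p_j)_j$ has Euclidean norm at most
$C\sum_{v\in U}1/v\leq C$. If $G^{(i)}$ denotes the homogeneous part of
degree $i$ of $G$, we conclude that
\begin{equation}\label{eq:jets}
 |G^{(i)}(\omega)|\leq C\qquad(0\leq i\leq4,\ |\omega|=1).
\end{equation}

The parts of degrees zero, two and four in~\eqref{eq:rescaled}, evaluated at
$\omega$, are
\begin{align*}
 |G^{(0)}|^2&=\eta,\\
 |G^{(1)}|^2+2G^{(0)}\cdot G^{(2)}&=\eta N\sigma,\\
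 |G^{(2)}|^2+2G^{(1)}\cdot G^{(3)}+2G^{(0)}\cdot G^{(4)}
  &=\tilde h(\omega)+\eta\tbinom N2\sigma^2.
\end{align*}
Since $N\sigma\leq1$, the first two equations and~\eqref{eq:jets} give
$|G^{(1)}|\leq C\eta^{1/4}$. The third then gives
\[
 \max_{|\omega|=1}\bigl|\tilde h(\omega)-|G^{(2)}(\omega)|^2\bigr|
 \leq C\eta^{1/4}.
\]
The quartic $|G^{(2)}|^2$ is a sum of squares. Such quartics form a closed
cone that does not contain $\tilde h$, so the left side is at least a
positive absolute constant. Thus $\eta\geq c$, and $M\leq2s$ gives the
theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Let $\lambda=\min_\Delta P$ and apply Theorem~\ref{thm:main} to
$P-\lambda H^d$. The hypothesis makes the margin at most $\lambda/2$. Hence
$H^{N-d}P$ is a sum~\eqref{eq:cone} plus $\lambda'H^N$ with
$\lambda'\geq\lambda/2$, which proves the first claim. Every monomial of
degree $N$ has a positive coefficient in $\lambda'H^N$. The residual
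coefficients therefore stay positive when the $g_j$ are replaced by
sufficiently close rational forms. Multiply by the square of a common
denominator.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sphere}]
The function
\[
 f(x)=\frac{\int_0^{2\pi}p(\operatorname{Re}(e^{i\theta}x))\,d\theta}
           {\int_0^{2\pi}\cos^{2d}\theta\,d\theta}
\]
is a nonnegative element of $\Pol_d$ with $\|f\|\leq C$, and it equals $p$ at
real points. Apply Theorem~\ref{thm:hermitian} with $a=\lceil N/2\rceil$ and
$b=\lfloor N/2\rfloor$. At real points, $|F|^2$ with $F\in V_{a,b}$ is a sum
of two squares of real forms of degree $N$. Homogeneity gives the asserted
representation.

For optimality take $p=|t|^{2d-4}\tilde h$. Averaging a sum-of-squares
representation of $|t|^{2N-2d}(p+\eps|t|^{2d})$ over all sign changes
separates each square into its parity components. Putting $z_i=t_i^2$ then
gives~\eqref{eq:horncert} with $\deg g_j\leq N/2$, so $\eps\geq cN^{-4}$.
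\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finetti}]
Every $f\in\Pol_N$ equals $\tr(B(xx^*)^{\otimes N})$ for a Hermitian $B$, and
$f$ determines the compression of $B$ to the symmetric subspace. Thus
$\lambda(f)=\tr(B\varrho)$ is a well-defined linear functional with
$\lambda(1)=1$. Each $F\in V_{N-m,m}$ has the form
$\zeta^*(x^{\otimes(N-m)}\otimes\bar x^{\otimes m})$. If $\varrho'$ is the
partial transpose of $\varrho$ on the last $m$ factors, then
$\lambda(|F|^2)=\zeta^*\varrho'\zeta\geq0$.

Let $\varrho_d$ be the marginal. For a Hermitian operator $A$ on $d$ factors
with operator norm at most one, put $f(x)=\tr(A(xx^*)^{\otimes d})$.
Theorem~\ref{thm:hermitian}, applied to $f-\min f$, gives
\[
 \tr(A\varrho_d)=\lambda(f)\geq\min f-C(Nm)^{-2}.
\]
The separation theorem and the duality of the trace and operator norms
give the distance bound.
\end{proof}

\section{Discussion}

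For $n\geq6$ and $d\geq2$, the worst-case margin depends, up to constants,
only on the product $Nm$. A form of condition number $\kappa$ can be
certified with linear squares in degree $O(\kappa^{1/2})$, or with
unrestricted squares in degree $O(\kappa^{1/4})$. The first choice uses
$O(\kappa^{(n-1)/2})$ Gram matrices of order $n$. By comparison, the degree
bound for the plain coefficient test leads to $O(\kappa^{n-1})$
coefficients.

The constant in Theorem~\ref{thm:main} comes partly from
Proposition~\ref{prop:lm}, and we have not estimated its growth in $n$ or
$d$. The theorem requires a positive margin, so it does not give exact
certificates for forms with zeros, such as the Vasc polynomials. We have
not determined the optimal order for $n\leq5$, or the optimal dependence on
$s$ when squares with $s$ arbitrary terms are allowed and $s$ grows with $N$.

\end{document}
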